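# A Bisimilarity Distance for Privacy Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skewed bisimilarity distances of Chistikov, Murawski and Purser bound the parameter $\delta$ of $\epsilon,\delta$-differential privacy in labelled Markov chains. They are defined by a recursion in which the skew $e^\epsilon$ never changes. We ask what happens if the recursion may use all skews at once. The resulting distance is sound, never exceeds theirs, is invariant under bisimilarity, and gives the optimal $\delta$ on deterministic chains. It is a fixed point in an infinite-dimensional space. Nevertheless, on every finite chain with rational probabilities, it can be approximated up to $\eta$ in $\epsilon$ and $2^{-k}$ in $\delta$, in time polynomial in the input size, $1/\eta$ and $k$. Replacing $1/\eta$ by $\log(1/\eta)$ is #P-hard, and obtaining the same guarantee for the optimal $\delta$ of general chains is NP-hard.

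## 1 Introduction

Bisimilarity distances [11] compare two states of a probabilistic system by recursively comparing their successors. Chistikov, Murawski and Purser [8] adapted them to approximate differential privacy. For a labelled Markov chain (LMC) and a *skew* $\alpha=e^\epsilon$, their distance $\mathit{bd}_\alpha$ bounds the least $\delta$ for which two states are $\epsilon,\delta$-private. That least $\delta$ cannot be computed exactly [17,9]. They later gave a sharper, asymmetric distance $\mathit{ld}_\alpha$, and a bound above it that is computable in polynomial time [9].

All these distances compare the successors at the same skew as the original states. However, an observation changes the likelihood ratio between the two states. Some observations use up part of the privacy budget, and others give it back. A recursion with a fixed skew cannot record this.

In this paper we study the following question. *Which distance is obtained if the successors may be compared at every skew, and can it still be computed efficiently?*

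We call it the *profile bisimilarity distance* $\mathit{pd}$. It is characterised by a single class of tests, independent of $\alpha$ (Theorem 1). It lies between the optimal $\delta$ and $\mathit{ld}_\alpha$, and equals the optimal $\delta$ on deterministic LMCs (Theorem 2). The improvement can be as large as possible: on five-state chains, $\mathit{ld}_\alpha$ and $\mathit{bd}_\alpha$ can be arbitrarily close to 1 for all $\alpha\ge1$, while $\mathit{pd}_\alpha$ is arbitrarily close to 0. At $\alpha=1$ we obtain a pseudometric whose kernel is bisimilarity. It is a sharper bound on total variation than the classical bisimilarity distance.

Our main result (Theorem 3) is a deterministic algorithm that, for any finite LMC with rational probabilities, computes $\delta$ with
$$\mathit{pd}_{e^{\epsilon}}(s,t)\ \le\ \delta\ \le\ \mathit{pd}_{e^{\epsilon-\eta}}(s,t)+2^{-k}$$
in time polynomial in the input size, $1/\eta$ and $k$. Theorem 4 gives the two hardness results stated in the abstract.

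The difficulty is that the skew is a continuous variable, and a run may change it exponentially many times by exponentially small amounts. Rounding it to a grid introduces an error at every step. We instead search for a trigonometric polynomial, in the logarithm of the skew, that satisfies the fixed-point inequality at polynomially many points. One convolution then makes the inequality hold *everywhere*. Thus accuracy in $\epsilon$ is lost a constant number of times, however long the runs are.

**Related Work.** The closest work is [8,9]. It builds on the generalised Kantorovich metrics of Chatzikokolakis et al. [6], which treat pure differential privacy. The classical bisimilarity distance is computable in polynomial time [7]. Varying budgets occur in the amortised bisimulations of Xu et al. [21], again for pure privacy. They also occur in program logics [4] and in the variable approximate couplings of Albarghouthi and Hsu [1]. We are not aware of an earlier study of the fixed point over all skews.

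It is well established that $\delta$ should be viewed as a function of $\epsilon$, through testing regions [16], privacy profiles [2] or trade-off functions [12]. Murtagh and Vadhan [20] showed that optimal composition is #P-complete and can be approximated in polynomial time. The form of our guarantee is modelled on theirs. Fourier methods for composing a given list of mechanisms are due to Koskela et al. [18]. Total variation has deterministic relative approximation schemes for fully observed finite-horizon Markov chains [13], and for mixtures of a constant number of them [14]. Those algorithms process the steps one at a time. Our error is not relative, but our chains have hidden states, cycles and no bound on the horizon.

Two ingredients come from control theory. One is linear programming over a space of basis functions [10]. The other is Krylov's observation that mollification preserves supersolutions of convex Bellman equations [19]. We combine them with an exact quadrature rule.

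Sections 2 and 3 recall the setting. Section 4 defines the distance, Section 5 gives its dual form, and Section 6 presents the algorithm. The remaining proofs are in the appendices.

## 2 Labelled Markov Chains

**Definition 1.** An *LMC* $\mathcal M=\langle S,\Sigma,\mu,\ell\rangle$ consists of finite sets $S$ of states and $\Sigma$ of labels, a probability distribution $\mu_s$ on $S$ for each state $s$, and a labelling $\ell:S\to\Sigma$. It is *deterministic* if every state has at most one successor with each label.

Probabilities are rational and written in binary. Let $n=|S|$, and let $D$ be the product of the denominators of the nonzero transition probabilities. We write $\mu_sf=\sum_u\mu_s(u)f(u)$ and $(\Diamond f)(s)=\mu_sf$. The sequence of labels along a run from $s$, starting with $\ell(s)$, has a law $\nu_s$ on $\Sigma^\omega$.

**Definition 2.** Let $s\sim_0t$ if $\ell(s)=\ell(t)$. Let $s\sim_{i+1}t$ if $s\sim_it$ and $\mu_s(C)=\mu_t(C)$ for every $\sim_i$-class $C$. These relations stabilise by $i=n$ at *bisimilarity*, written $\sim$. A pair of states is *open* if they have the same label and are not bisimilar.

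## 3 Differential Privacy

For $\alpha>0$ let
$$\mathit{lv}_\alpha(s,t)=\sup_E\ \big(\nu_s(E)-\alpha\nu_t(E)\big),$$
where $E$ ranges over measurable sets of traces. States $s,t$ are $\epsilon,\delta$-differentially private exactly when $\mathit{lv}_{e^\epsilon}(s,t)\le\delta$ and $\mathit{lv}_{e^\epsilon}(t,s)\le\delta$. The total variation distance is $\mathit{lv}_1$.

**Definition 3 ([8,9]).** Fix $\alpha\ge1$. For $d:S\times S\to[0,1]$, let $\Gamma_\alpha(d)(s,t)=1$ if $\ell(s)\ne\ell(t)$. Otherwise let
$$\Gamma_\alpha(d)(s,t)=\max\{\mu_sf-\alpha\mu_tf\ :\ f\in[0,1]^S,\ \ \forall u,v\ \ f(u)-\alpha f(v)\le d(u,v)\}.$$
The distance $\mathit{ld}_\alpha$ is the least fixed point of $\Gamma_\alpha$. The distance $\mathit{bd}_\alpha$ is the least fixed point, among symmetric $d$, of the operator that takes the larger of $\Gamma_\alpha(d)(s,t)$ and $\Gamma_\alpha(d)(t,s)$.

Since $\mathit{bd}_\alpha$ is a pre-fixed point of $\Gamma_\alpha$, we have $\mathit{ld}_\alpha\le\mathit{bd}_\alpha$. The classical bisimilarity distance is $\mathit{bd}_1$.

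## 4 Profile Bisimilarity Distance

In [8], the constraint on $f$ is motivated by the functions $f(u)=\nu_u(E)$. These satisfy $f(u)-\beta f(v)\le\mathit{lv}_\beta(u,v)$ for *every* $\beta>0$. Definition 3 keeps only the case $\beta=\alpha$. We keep them all.

**Definition 4.** A *profile* $d$ assigns a number $d_\beta(u,v)\in[\max(0,1-\beta),\,1]$ to each $\beta>0$ and $u,v\in S$. Its *admissible* functions are
$$\mathrm{Adm}(d)=\{f\in[0,1]^S:\ f(u)-\beta f(v)\le d_\beta(u,v)\ \text{ for all }\beta,u,v\}.$$
Let
$$\Gamma(d)_\alpha(s,t)=\begin{cases}\max_{f\in\mathrm{Adm}(d)}\ (\mu_sf-\alpha\mu_tf)&\text{if }\ell(s)=\ell(t),\\ 1&\text{otherwise.}\end{cases}$$

Constants are admissible, so $\Gamma(d)$ is a profile. Profiles form a complete lattice under the pointwise order, and $\Gamma$ is monotone.

**Definition 5 (Profile Bisimilarity Distance).** $\mathit{pd}$ is the least fixed point of $\Gamma$, or equivalently its least pre-fixed point.

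The distance has a second description, in the style of the logic of [11] but without truncated subtraction.

**Definition 6.** The set $\mathcal T$ of *tests* is the smallest closed convex subset of $[0,1]^S$ that contains $0$, $1$ and the indicator of each label, and is closed under $\min$, $\max$ and $\Diamond$.

Put $\hat d_\beta(u,v)=\max_{f\in\mathcal T}(f(u)-\beta f(v))$. The next lemma uses the standard max–min argument for lattices of functions.

**Lemma 1.** *Let $U,V\subseteq S$ be nonempty. Suppose reals $x_u,y_v$ satisfy $x_u-\beta y_v\le\hat d_\beta(u,v)$ for all $u\in U$, $v\in V$ and $\beta>0$. Then some test $f$ satisfies $f(u)\ge x_u$ on $U$ and $f(v)\le y_v$ on $V$.*

*Proof.* Fix $u,v$. The set $Z=\{(f(u),f(v)):f\in\mathcal T\}$ is compact and convex. Suppose it misses the quadrant $\{x\ge x_u,\ y\le y_v\}$. Strict separation gives $\lambda,\lambda'\ge0$ with $\lambda x-\lambda'y<\lambda x_u-\lambda'y_v$ on $Z$. By compactness we may perturb $\lambda,\lambda'$ to be positive. Then $\beta=\lambda'/\lambda$ contradicts the hypothesis.

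Hence some test $f_{uv}$ has $f_{uv}(u)\ge x_u$ and $f_{uv}(v)\le y_v$. Take $f=\max_{u\in U}\min_{v\in V}f_{uv}$. ∎

**Theorem 1.** *$\mathrm{Adm}(\mathit{pd})=\mathcal T$, and $\mathit{pd}_\alpha(s,t)=\max_{f\in\mathcal T}(f(s)-\alpha f(t))$ for all $\alpha>0$.*

*Proof.* The function $\hat d$ is a profile, and equals 1 on pairs with different labels. Clearly $\mathcal T\subseteq\mathrm{Adm}(\hat d)$. Lemma 1 with $U=V=S$ and $x=y=f$ gives the reverse inclusion. As $\Diamond\mathcal T\subseteq\mathcal T$, we get $\Gamma(\hat d)\le\hat d$, so $\mathit{pd}\le\hat d$.

Conversely, $\mathrm{Adm}(\mathit{pd})$ is closed and convex, and contains the constants and the label indicators. It is closed under $\Diamond$ because $\Gamma(\mathit{pd})=\mathit{pd}$. It is closed under $\max$ and $\min$: to check the constraint at $(u,v)$, use the function attaining the maximum at $u$, or the minimum at $v$, respectively. So $\mathcal T\subseteq\mathrm{Adm}(\mathit{pd})$, which gives $\hat d\le\mathit{pd}$. ∎

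**Theorem 2.** *For every LMC the following hold.*

1. *$\mathit{lv}_\alpha\le\mathit{pd}_\alpha$ for $\alpha>0$, and $\mathit{pd}_\alpha\le\mathit{ld}_\alpha\le\mathit{bd}_\alpha$ for $\alpha\ge1$.*
2. *If the LMC is deterministic, then $\mathit{pd}=\mathit{lv}$.*
3. *$\mathit{pd}$ is unchanged by passing to the bisimilarity quotient.*
4. *$0\le\mathit{pd}_{\alpha e^{-\eta}}-\mathit{pd}_\alpha\le\eta$ for all $\alpha,\eta>0$.*
5. *$\mathit{pd}_1$ is a pseudometric, and $\mathit{pd}_1(s,t)=0$ if and only if $s\sim t$.*

The proof is in Appendix A. By part 5, $\mathit{pd}$ differs from $\mathit{lv}$ on states that are trace equivalent but not bisimilar.

*Remark 1.* Part 3 fails for the fixed-skew distances. Let $s,t$ share a label, and let $u,v$ be absorbing states with two further labels. Suppose $s$ moves to $u,v$ with probabilities $0.6,0.4$, and $t$ does so with probabilities $0.4,0.6$. Then $\mathit{bd}_{1.5}(s,t)=0$, as in [8]. Now redirect $t$ to fresh copies $u',v'$. The function with $f(u)=1$, $f(u')=1/\alpha$ and value 0 elsewhere shows that $\mathit{ld}_\alpha(s,t)\ge0.2$ for every $\alpha\ge1$.

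### Example: A Slightly Biased Coin

Let $m\ge2$, and put $p=\frac12+m^{-2}$, $q=\frac12-m^{-2}$ and $\lambda=m^{-3}$. The states $s_H,t_H$ are labelled $H$, and $s_T,t_T$ are labelled $T$. A fifth state $\bot$ is absorbing and has its own label. The transitions are:

| from | to $\bot$ | to the $H$-state | to the $T$-state |
|---|---|---|---|
| $s_H,\ s_T$ | $\lambda$ | $s_H$ with $(1-\lambda)p$ | $s_T$ with $(1-\lambda)q$ |
| $t_H,\ t_T$ | $\lambda$ | $t_H$ with $(1-\lambda)q$ | $t_T$ with $(1-\lambda)p$ |

We claim that, for every $\alpha\ge1$,
$$\mathit{pd}_\alpha(s_H,t_H)\le\frac4{\sqrt m}\qquad\text{and}\qquad\mathit{ld}_\alpha(s_H,t_H)\ge1-\frac1{2m}.$$

The chain is deterministic, so $\mathit{pd}_\alpha\le\mathit{lv}_1$. The number of tosses has the same law from both states, with mean at most $m^3$. Each toss contributes at most $(p-q)^2/pq\le\frac{64}3m^{-4}$ to the Kullback–Leibler divergence. Pinsker's inequality gives the first bound.

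For the second, let $d=\mathit{ld}_\alpha(s_H,t_H)$, which also equals $\mathit{ld}_\alpha(s_T,t_T)$. The function
$$f(s_H)=1,\quad f(t_H)=(1-d)/\alpha,\quad f(s_T)=d,\quad f(t_T)=f(\bot)=0$$
satisfies the constraints of Definition 3 for $\mathit{ld}_\alpha$. Therefore
$$d\ge(1-\lambda)\big(1-2q(1-d)\big)\ge1-\lambda-2q(1-d),$$
and so $1-d\le\lambda/(1-2q)=1/(2m)$.

Note that the expected number of tosses is exponential in the bit size of this chain.

## 5 The Dual Form

We now write the skew as $e^{2\theta}$, so that spending privacy budget becomes a translation in $\theta$. Put
$$H_{uv}(\theta)=1-\mathit{pd}_{e^{2\theta}}(u,v),\qquad G_{uv}(\theta)=e^{-\theta}H_{uv}(\theta).$$
By Theorem 1,
$$G_{uv}(\theta)=\min_{f\in\mathcal T}\ \big((1-f(u))e^{-\theta}+f(v)e^{\theta}\big).\tag{1}$$
Thus $H_{uv}$ is nondecreasing with values in $[0,1]$. The function $G_{uv}$ is continuous and lies between $0$ and $G^0(\theta):=e^{-|\theta|}$. It equals $0$ if the labels differ. It equals $G^0$ if $u\sim v$, because tests are constant on bisimilarity classes.

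**Definition 7.** Let $g=(g_{uv})_{u,v\in S}$ be a family of bounded functions $\mathbb R\to\mathbb R$. A *cover* of $g$ at $(s,t,\theta)$ consists of numbers $a_u\ge0$ for $u\in\operatorname{supp}\mu_s$ and $b_v\ge0$ for $v\in\operatorname{supp}\mu_t$ such that
$$g_{uv}(\theta+\xi)\le a_ue^{-\xi}+b_ve^{\xi}\qquad\text{for all such $u,v$ and all }\xi\in\mathbb R.$$
Its *cost* is $\mu_sa+\mu_tb$. Let $(Tg)_{st}(\theta)$ be the least cost of a cover.

Each entry of a cover is at most $D$ times its cost, so the minimum is attained. The following properties come from adding and scaling covers, and from the cover $a=b=\frac12$ of the constant family 1.

**Fact 1.** *$T$ is monotone, subadditive and positively homogeneous. It commutes with translations in $\theta$, and is nonexpansive in the supremum norm.*

**Lemma 2.** *If $\ell(s)=\ell(t)$, then $(TG)_{st}=G_{st}$.*

*Proof.* By (1), every test $f$ gives a cover $a_u=(1-f(u))e^{-\theta}$, $b_v=f(v)e^\theta$. Its cost is $e^{-\theta}(1-\mu_sf+e^{2\theta}\mu_tf)$. Since $\mathrm{Adm}(\mathit{pd})=\mathcal T$ and $\Gamma(\mathit{pd})=\mathit{pd}$, the least of these costs is $G_{st}(\theta)$. So $(TG)_{st}\le G_{st}$.

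Conversely, take any cover, and put $x_u=1-e^\theta a_u$ and $y_v=e^{-\theta}b_v$. Multiplying the cover inequality by $e^{\theta+\xi}$ gives $x_u-\beta y_v\le\mathit{pd}_\beta(u,v)$ for $\beta=e^{2(\theta+\xi)}$, and hence for all $\beta>0$. Let $f$ be the test given by Lemma 1. Applying (1) to the test $\Diamond f$ yields
$$G_{st}(\theta)\le(1-\mu_sf)e^{-\theta}+(\mu_tf)e^\theta\le\mu_sa+\mu_tb.\qquad∎$$

We also need to control how errors in this equation accumulate. Let $\kappa=(8D)^{-(n+1)}$.

**Lemma 3.** *There is a family of constants $B_{uv}\in[\frac12,1]$ such that $B_{uv}=1$ if $u\sim v$, $B_{uv}\le1-\kappa$ otherwise, and $TB\le B-\kappa$ on open pairs.*

*Proof.* Let $\kappa_i=(8D)^{-(i+1)}$. For $u\not\sim v$ put $B_{uv}=1-\kappa_i$, where $i\le n$ is least with $u\not\sim_iv$.

Let $(s,t)$ be open, with $s\sim_it$ and $s\not\sim_{i+1}t$. Some $\sim_i$-class $C$ has $p-q\ge1/D$, where $p=\mu_s(C)$ and $q=\mu_t(C)$. Set
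$$a_u=\frac{1-\kappa_i\mathbf 1_C(u)}2,\qquad b_v=\frac1{2(1-\kappa_i\mathbf 1_C(v))}.$$
We have $a_ue^{-\xi}+b_ve^\xi\ge2\sqrt{a_ub_v}$. This is at least 1 unless $u\in C$ and $v\notin C$. In that case it is at least $1-\kappa_i\ge B_{uv}$. So $(a,b)$ is a cover of $B$. Its cost is
$$1-\frac{\kappa_i(p-q)}2+\frac{q\kappa_i^2}{2(1-\kappa_i)}\ \le\ 1-\frac{\kappa_i}{2D}+\kappa_i^2\ \le\ 1-3\kappa_{i+1}\ \le\ B_{st}-\kappa.\qquad∎$$

**Lemma 4 (Comparison).** *Let $g,g'$ be bounded families and $\rho\ge0$. Suppose that $g'\le Tg'$ and $Tg\le g+\rho$ on open pairs, and that $g'\le g+\rho$ on all other pairs. Then $g'\le g+\rho/\kappa$ on all pairs.*

*Proof.* Let $\lambda$ be the supremum of $(g'-g)/B$ over all pairs and all $\theta$, and suppose $\lambda>\rho/\kappa$. Since $g'\le g+\lambda B$, on open pairs we have
$$g'\le Tg'\le Tg+\lambda TB\le g+\lambda B-(\lambda\kappa-\rho).$$
So there $(g'-g)/B\le\lambda-(\lambda\kappa-\rho)<\lambda$. On the other pairs $(g'-g)/B\le2\rho\le\rho/\kappa<\lambda$. Both bounds are uniform in $\theta$, which contradicts the choice of $\lambda$. Hence $\lambda\le\rho/\kappa$, and the claim follows as $B\le1$. ∎

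The factor $1/\kappa$ is exponential. We therefore need a finite-dimensional space in which the inequality $Tg\le g$ can be enforced with exponential accuracy.

## 6 Computing $\mathit{pd}$

**Theorem 3.** *There is a deterministic algorithm that, given an LMC $\mathcal M$, states $s,t$, rationals $\alpha>0$ and $\eta\in(0,1]$, and an integer $k\ge1$, returns a rational $\delta$ with*
$$\mathit{pd}_\alpha(s,t)\le\delta\le\mathit{pd}_{\alpha e^{-\eta}}(s,t)+2^{-k}.$$
*Its running time is polynomial in the bit size of the input, $1/\eta$ and $k$.*

Below, "polynomial" refers to these three quantities. Put
$$\zeta=2^{-k-3},\qquad r=\eta/8,\qquad\theta_*=\tfrac12\ln\alpha-2r.$$
Choose polynomially bounded positive integers $\Lambda$ and then $N$ such that, with $L=2\pi\Lambda$,
$$3e^{2|\theta_*|-L}\le\zeta,\qquad(2N+1)\exp\Big(\frac L2-\frac{Nr^2}{4\Lambda^2}\Big)\le\zeta.\tag{2}$$
Let $\mathcal P_N$ be the space of real trigonometric polynomials of period $L$ and degree at most $N$.

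We use two operators, which act on families componentwise. *Periodisation* is $(\Pi\varphi)(\theta)=\sum_{l\in\mathbb Z}\varphi(\theta+lL)$. *Smoothing* is convolution with de la Vallée Poussin's kernel:
$$(A\varphi)(\theta)=\int_{-L/2}^{L/2}J(x)\,\varphi(\theta-x)\,dx,\qquad J(x)=c\,\cos^{2N}\!\frac{x}{2\Lambda}.$$
Here $c$ is chosen so that $\int_{-L/2}^{L/2}J(x)e^x\,dx=1$. The kernel is even and nonnegative, and belongs to $\mathcal P_N$. Consequently $A$ fixes $e^{\theta}$ and $e^{-\theta}$, and maps continuous $L$-periodic functions into $\mathcal P_N$. Also $\int J\le\int J\cosh=1$, where the integrals are over $[-L/2,L/2]$.

**Lemma 5.** *Let $H:\mathbb R\to[0,1]$ be nondecreasing and $\varphi(\theta)=e^{-\theta}H(\theta)$. Then*
$$(1-2\zeta)H(\theta-2r)\le e^\theta(A^2\varphi)(\theta)\le H(\theta+2r)+2\zeta.$$

*Proof.* The middle term is the expectation of $H(\theta-X-X')$, where $X,X'$ are independent with density $J(x)e^x$ on $[-L/2,L/2]$. It suffices to show that $\Pr(|X|>r)\le\zeta$.

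We have $1\ge\int J=cL\binom{2N}N4^{-N}\ge cL/(2N+1)$. Moreover, $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. Hence $\Pr(|X|>r)\le cL\,e^{L/2}e^{-Nr^2/(4\Lambda^2)}$, which is at most $\zeta$ by (2). ∎

The next lemma is the step from finitely many skews to all of them. Let $\theta_j=jL/(2N+1)$ for $0\le j\le2N$.

**Lemma 6 (Sampling).** *Let $g$ be a family in $\mathcal P_N$, let $\varphi\in\mathcal P_N$, and let $\rho\ge0$.*

1. *If $\varphi(\theta_j)\ge-\rho$ for all $j$, then $A\varphi\ge-\rho$ on $\mathbb R$.*
2. *If $(Tg)_{uv}(\theta_j)\le g_{uv}(\theta_j)+\rho$ for all $j$, then $(TAg)_{uv}\le(Ag)_{uv}+\rho$ on $\mathbb R$.*

*Proof.* Fix $\theta$ and put $w_j=\frac L{2N+1}J(\theta-\theta_j)\ge0$. By periodicity,
$$(A\varphi)(\theta+\xi)=\int_0^LJ(\theta-y)\,\varphi(y+\xi)\,dy.$$
The integrand is a trigonometric polynomial in $y$ of degree at most $2N$. The equal-weight quadrature rule on $2N+1$ equally spaced points is exact for it. Thus
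$$(A\varphi)(\theta+\xi)=\sum_jw_j\,\varphi(\theta_j+\xi)\qquad\text{for every }\xi\in\mathbb R.\tag{3}$$
Taking $\varphi=1$ shows that $\sum_jw_j\le1$. Taking $\xi=0$ then proves part 1.

For part 2, let $(a^j,b^j)$ be an optimal cover of $g$ at $(u,v,\theta_j)$. The weights in (3) do not depend on $\xi$ or $\varphi$. So $\sum_jw_j(a^j,b^j)$ is a cover of $Ag$ at $(u,v,\theta)$. Its cost is at most $\sum_jw_j(g_{uv}(\theta_j)+\rho)\le(Ag_{uv})(\theta)+\rho$. ∎

We can now state the optimisation problem. Let $W=8D$. Choose a positive rational $\rho\le\zeta\kappa e^{-|\theta_*|}/5$ of polynomial bit size, and a polynomially bounded integer $R$ with $\rho e^R\ge(2N+1)W$.

> **Variables**, each in $[-W,W]$. The cosine and sine coefficients of a function $g_{uv}\in\mathcal P_N$, for all $u,v\in S$. In addition, for each open pair $(s',t')$ and each $j$, separate vectors $a,b$ indexed by $\operatorname{supp}\mu_{s'}$ and $\operatorname{supp}\mu_{t'}$.
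>
> **Minimise** $V=e^{\theta_*}(Ag_{st})(\theta_*)$ subject to the following, for all $j$.
>
> **(C1)** $g_{uv}(\theta_j)\ge0$ if $\ell(u)\ne\ell(v)$, and $g_{uv}(\theta_j)\ge(A\Pi G^0)(\theta_j)$ if $u\sim v$.
>
> **(C2)** For each open $(s',t')$: $a,b\ge0$, and $g_{uv}(\theta_j+\xi)\le a_ue^{-\xi}+b_ve^\xi$ for all $u\in\operatorname{supp}\mu_{s'}$, $v\in\operatorname{supp}\mu_{t'}$ and $\xi\in[-R,R]$.
>
> **(C3)** For each open $(s',t')$: $\mu_{s'}a+\mu_{t'}b\le g_{s't'}(\theta_j)$.

This is a linear program with polynomially many variables. Its constraints form polynomially many families, each with at most one real parameter $\xi$. Call a point *$\rho$-feasible* if its coordinates lie in $[-W,W]$ and it violates each inequality in (C1)–(C3) by at most $\rho$.

**Lemma 7.** *There is a feasible point $z^*$, with coordinates in $[-W+1,W-1]$, such that $V(z^*)\le1-\mathit{pd}_\alpha(s,t)+3\zeta$.*

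*Proof.* Take $g=A\Pi G$. It lies in $\mathcal P_N$ and satisfies (C1). Since $0\le\Pi G\le2/(1-e^{-L})\le3$, we have $0\le g\le3$, and the coefficients of $g$ have absolute value at most 6.

Fix an open pair and $\theta$. By Lemma 2, $G$ has a cover at $\theta+lL$ whose cost is the value of $G$ there. These costs are summable over $l$. So the covers are summable too, and their sum is a cover of $\Pi G$ at $\theta$. Hence $T\Pi G\le\Pi G$ on open pairs.

By Fact 1, the same inequality holds for nonnegative combinations of translates of $\Pi G$, and for their uniform limits. As $\Pi G$ is continuous and periodic, the Riemann sums defining $A\Pi G$ converge uniformly. Thus $Tg\le g$ on open pairs. Optimal covers at the points $\theta_j$ now satisfy (C2) and (C3), and their entries are at most $3D$.

Finally,
$$V(z^*)=e^{\theta_*}\sum_{l\in\mathbb Z}(A^2G_{st})(\theta_*+lL).$$
By Lemma 5, the term $l=0$ contributes at most $H_{st}(\theta_*+2r)+2\zeta=1-\mathit{pd}_\alpha(s,t)+2\zeta$. Since $A$ fixes $e^{\pm\theta}$, we have $A^2G_{st}\le G^0$. So the other terms contribute at most $3e^{2|\theta_*|-L}\le\zeta$. ∎

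**Lemma 8.** *Every $\rho$-feasible point $z$ satisfies $V(z)\ge1-\mathit{pd}_{\alpha e^{-\eta}}(s,t)-3\zeta$.*

*Proof.* Add $2\rho$ to every entry of every $a$ and $b$. All entries are then at least $\rho$, and (C2) holds exactly. For $|\xi|>R$, its right-hand side is at least $\rho e^R\ge(2N+1)W\ge\sup|g_{uv}|$. So these vectors are covers, and $Tg\le g+5\rho$ at every $\theta_j$ on open pairs. By Lemma 6(2),
$$T(Ag)\le Ag+5\rho\qquad\text{on open pairs, for all }\theta.$$

Define
$$g'_{uv}(\theta)=(1-2\zeta)e^{-\theta}H_{uv}(\theta-2r)=(1-2\zeta)e^{-2r}G_{uv}(\theta-2r).$$
By Lemma 2 and Fact 1, $Tg'=g'$ on open pairs. If $\ell(u)\ne\ell(v)$, then (C1) and Lemma 6(1) give $Ag_{uv}\ge-\rho=g'_{uv}-\rho$. If $u\sim v$, apply Lemma 6(1) to $g_{uv}-A\Pi G^0$ and then use Lemma 5:
$$Ag_{uv}\ge A^2\Pi G^0-\rho\ge A^2G_{uv}-\rho\ge g'_{uv}-\rho.$$

Lemma 4 now gives $g'\le Ag+5\rho/\kappa$. Evaluating at $\theta_*$, we obtain
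$$V(z)\ge(1-2\zeta)H_{st}(\theta_*-2r)-\zeta\ge H_{st}(\theta_*-2r)-3\zeta.$$
It remains to note that $e^{2(\theta_*-2r)}=\alpha e^{-\eta}$. ∎

The program can be solved accurately enough by the ellipsoid method (Appendix B).

**Lemma 9.** *In polynomial time one can compute a rational $\hat V$ such that $\hat V\le V(z^*)+\zeta$, and $\hat V\ge V(z)-\zeta$ for some $\rho$-feasible $z$.*

*Proof of Theorem 3.* Compute $\sim$ by partition refinement, and then compute $\hat V$. By Lemmas 7–9,
$$1-\mathit{pd}_{\alpha e^{-\eta}}(s,t)-4\zeta\le\hat V\le1-\mathit{pd}_\alpha(s,t)+4\zeta.$$
Return $\delta=1-\hat V+4\zeta$, and recall that $8\zeta=2^{-k}$. ∎

Combining Theorems 2 and 3 gives the following.

**Corollary 1.** *The output satisfies $\mathit{lv}_\alpha(s,t)\le\delta\le\mathit{pd}_\alpha(s,t)+\eta+2^{-k}$. On deterministic LMCs, with or without cycles, it satisfies $\mathit{lv}_\alpha(s,t)\le\delta\le\mathit{lv}_{\alpha e^{-\eta}}(s,t)+2^{-k}$.*

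Two natural strengthenings of Theorem 3 are unlikely to hold (Appendix C).

**Theorem 4.**

1. *Unless every #P function is computable in polynomial time, $1/\eta$ cannot be replaced by $\log(1/\eta)$ in Theorem 3, even for $\alpha=1$ and deterministic LMCs.*
2. *Unless $\mathrm P=\mathrm{NP}$, $\mathit{pd}$ cannot be replaced by $\mathit{lv}$ in Theorem 3, even for $\eta=1$.*

## 7 Conclusion and Further Work

Letting the skew vary gives a bisimilarity distance that can be far sharper than the fixed-skew ones and is exact on deterministic chains. It remains approximable in polynomial time, in the sense of Theorem 3.

We have not given an exact algorithm, and we do not know whether $\mathit{pd}_\alpha(s,t)\le\delta$ is decidable. We also do not know whether $\mathit{pd}_1$ admits a polynomial-time *relative* approximation. Our algorithm uses the ellipsoid method, and we make no claim about its practical speed. Finally, in systems with adversarial inputs the operator $T$ would become a minimum over inputs. It would then lose the subadditivity on which Lemmas 6 and 7 depend, so a different method seems necessary there.

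## References

1. Albarghouthi, A., Hsu, J.: Synthesizing coupling proofs of differential privacy. Proc. ACM Program. Lang. 2, POPL (2018)
2. Balle, B., Barthe, G., Gaboardi, M.: Privacy amplification by subsampling: tight analyses via couplings and divergences. In: NeurIPS (2018)
3. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
4. Barthe, G., Köpf, B., Olmedo, F., Zanella Béguelin, S.: Probabilistic relational reasoning for differential privacy. In: POPL (2012)
5. Bhattacharyya, A., Gayen, S., Meel, K.S., Myrisiotis, D., Pavan, A., Vinodchandran, N.V.: On approximating total variation distance. In: IJCAI (2023). arXiv:2206.07209
6. Chatzikokolakis, K., Gebler, D., Palamidessi, C., Xu, L.: Generalized bisimulation metrics. In: CONCUR (2014)
7. Chen, D., van Breugel, F., Worrell, J.: On the complexity of computing probabilistic bisimilarity. In: FoSSaCS (2012)
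8. Chistikov, D., Murawski, A.S., Purser, D.: Bisimilarity distances for approximate differential privacy. In: ATVA (2018). arXiv:1807.10015
9. Chistikov, D., Murawski, A.S., Purser, D.: Asymmetric distances for approximate differential privacy. In: CONCUR (2019)
10. de Farias, D.P., Van Roy, B.: The linear programming approach to approximate dynamic programming. Oper. Res. 51(6) (2003)
11. Desharnais, J., Gupta, V., Jagadeesan, R., Panangaden, P.: Metrics for labelled Markov processes. Theor. Comput. Sci. 318(3) (2004)
12. Dong, J., Roth, A., Su, W.J.: Gaussian differential privacy. J. R. Stat. Soc. B 84(1) (2022)
13. Feng, W., Liu, L., Liu, T.: On deterministically approximating total variation distance. In: SODA (2024)
14. Fu, Y.: On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235 (2026)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
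16. Kairouz, P., Oh, S., Viswanath, P.: The composition theorem for differential privacy. In: ICML (2015)
17. Kiefer, S.: On computing the total variation distance of hidden Markov models. In: ICALP (2018)
18. Koskela, A., Jälkö, J., Honkela, A.: Computing tight differential privacy guarantees using FFT. In: AISTATS (2020)
19. Krylov, N.V.: On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. Probab. Theory Relat. Fields 117 (2000)
20. Murtagh, J., Vadhan, S.: The complexity of computing the optimal composition of differential privacy. In: TCC (2016)
21. Xu, L., Chatzikokolakis, K., Lin, H.: Metrics for differential privacy in concurrent systems. In: FORTE (2014)

## A Proving Theorem 2

**Part 1.** For a measurable set $E$ put $f_E(u)=\nu_u(E)$. For a label $\sigma$ put $E_\sigma=\{w:\sigma w\in E\}$, and let $\mathbf 1_\sigma$ be the indicator of $\sigma$. Then
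$$f_E=\max_\sigma\min(\mathbf 1_\sigma,\Diamond f_{E_\sigma}).$$
By induction on $j$, the function $f_E$ is a test whenever $E$ depends only on the first $j$ letters. Every measurable set can be approximated by such sets in the finite measure $\sum_u\nu_u$. Since $\mathcal T$ is closed, every $f_E$ is a test. Theorem 1 gives $\mathit{lv}\le\mathit{pd}$.

For $\alpha\ge1$, define a profile by $d_\alpha=\mathit{ld}_\alpha$ and $d_\beta=1$ for $\beta\ne\alpha$. Its admissible functions are those allowed in Definition 3 for $\mathit{ld}_\alpha$. So $\Gamma(d)\le d$, and $\mathit{pd}_\alpha\le\mathit{ld}_\alpha$.

**Part 2.** The function $\mathit{lv}$ is a profile, and equals 1 on pairs with different labels. We show that $\Gamma(\mathit{lv})\le\mathit{lv}$.

Let $\ell(s)=\ell(t)$ and $f\in\mathrm{Adm}(\mathit{lv})$. For each label $\sigma$, let $s_\sigma,t_\sigma$ be the $\sigma$-labelled successors of $s,t$, with probabilities $p_\sigma,q_\sigma$. A missing successor is chosen arbitrarily and given probability 0. Then
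$$p_\sigma f(s_\sigma)-\alpha q_\sigma f(t_\sigma)\le\sup_{F\subseteq\sigma\Sigma^\omega}\big(p_\sigma\nu_{s_\sigma}(F)-\alpha q_\sigma\nu_{t_\sigma}(F)\big).$$
If $p_\sigma,q_\sigma>0$, this is admissibility at $\beta=\alpha q_\sigma/p_\sigma$. If $p_\sigma=0$, take $F=\emptyset$. If $q_\sigma=0$, take $F=\sigma\Sigma^\omega$.

The sets $F$ for different labels are disjoint and can be chosen independently. Prefixing their union by $\ell(s)$ shows that the right-hand sides sum to at most $\mathit{lv}_\alpha(s,t)$. The left-hand sides sum to $\mu_sf-\alpha\mu_tf$. Hence $\mathit{pd}\le\mathit{lv}$, and part 1 gives equality.

**Part 3.** Let $\pi:S\to S/{\sim}$ be the quotient map. The map $f\mapsto f\circ\pi$ is a linear injection. It preserves constants and label indicators, and commutes with $\min$, $\max$ and $\Diamond$. It therefore maps the tests of the quotient onto the tests of $\mathcal M$. Apply Theorem 1. In particular, tests are constant on bisimilarity classes.

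**Part 4.** We have $1-\mathit{pd}_\alpha(s,t)=\min_{f\in\mathcal T}(1-f(s)+\alpha f(t))$, and both $1-f(s)$ and $f(t)$ are nonnegative. Hence
$$e^{-\eta}(1-\mathit{pd}_\alpha)\le1-\mathit{pd}_{\alpha e^{-\eta}}\le1-\mathit{pd}_\alpha.$$
The claim follows from $1-e^{-\eta}\le\eta$.

**Part 5.** The set $\{f:1-f\in\mathcal T\}$ has all the closure properties of Definition 6, so it contains $\mathcal T$. Therefore $\mathit{pd}_1(s,t)=\max_{f\in\mathcal T}|f(s)-f(t)|$. This is a pseudometric, and it vanishes on bisimilar pairs by part 3.

Conversely, Lemma 4 with $g'=G$, $g=B$ and $\rho=0$ gives $G\le B$. So for $s\not\sim t$ we have $\mathit{pd}_1(s,t)=1-G_{st}(0)\ge\kappa>0$. (Section 5 does not use part 5.) ∎

## B Solving the Linear Program (Proof of Lemma 9)

We use the following result [15, Corollary 4.2.7]. Let $Q$ be a convex body inside a ball of known radius, given by a separation oracle. Let $\tilde V$ be a rational linear function and $\tau>0$ a rational. Let $Q_{-\tau}$ be the set of points whose $\tau$-ball lies in $Q$, and suppose it is nonempty. Then in oracle-polynomial time one can find a rational $y$ within distance $\tau$ of $Q$ such that $\tilde V(y)\le\tilde V(x)+\tau$ for all $x\in Q_{-\tau}$. The time bound depends on the bit size of $\tau$.

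**The coefficients.** For $|l|\le N$, the operator $A$ multiplies $e^{il\theta/\Lambda}$ by $cL\,4^{-N}\binom{2N}{N+l}$. The $l$-th Fourier coefficient of $\Pi G^0$ is $2/(L(1+l^2/\Lambda^2))$. Finally,
$$\frac1c=2\sinh(L/2)\,4^{-N}\sum_{|l|\le N}\binom{2N}{N+l}\frac{(-1)^l}{1+l^2/\Lambda^2},$$
and $1/c\ge L/(2N+1)$ by the proof of Lemma 5. So every constant in the program can be computed to $p$ bits in time polynomial in $p$ and our parameters.

The coefficients that depend on $\xi$ are $e^{\pm\xi}$ and the cosines and sines of $l(\theta_j+\xi)/\Lambda$. On $[-R,R]$, Taylor expansion approximates them within $2^{-p}$ by rational polynomials of degree $O(NR+p)$.

Choose a polynomially bounded $p$ so that, on the box $[-W,W]^{\dim}$, these replacements change each constraint by at most $\rho/4$ and the objective by at most $\zeta/4$. Let $\tilde V$ be the rounded objective.

**The body.** Let $Q$ be the set of points of the box that violate each rounded constraint by at most $\rho/2$. It is compact and convex, and all its points are $\rho$-feasible.

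The point $z^*$ violates each rounded constraint by at most $\rho/4$, and has distance at least 1 from the boundary of the box. All coefficient vectors have norm $2^{\mathrm{poly}}$. Hence $Q$ contains a ball around $z^*$ of known radius $2^{-\mathrm{poly}}$.

**Separation.** Given a rational point, the constraints without a parameter are checked directly. Each remaining family asks whether a univariate rational polynomial is nonnegative on $[-R,R]$. Real root isolation [3, Chapter 10] decides this in polynomial time. If the answer is negative, it yields a rational $\xi$ of polynomial size at which the polynomial is negative. The constraint at that $\xi$ is a separating hyperplane.

**The result.** Take $\tau=2^{-\mathrm{poly}}$ so small that $z^*\in Q_{-\tau}$ and $\tau(1+\|\tilde V\|)\le\zeta/2$. Compute $y$ as above, and put $\hat V=\tilde V(y)$. Then $\hat V\le\tilde V(z^*)+\tau\le V(z^*)+\zeta$. If $z\in Q$ is within $\tau$ of $y$, then $\hat V\ge\tilde V(z)-\zeta/2\ge V(z)-\zeta$. ∎

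## C Proving Theorem 4

**Part 1.** Computing the total variation distance between two product distributions on $\{0,1\}^j$ with rational marginals is #P-hard [5, Theorem 4]. Generate the two distributions bit by bit, from states $s$ and $t$ that carry a common start label, and end in a common absorbing state. This gives a deterministic LMC of polynomial size.

By Theorem 2(2), $\mathit{pd}_1(s,t)$ is the total variation distance, which is an integer multiple of $1/D$. Choose $k$ with $2^k>4D$, and let $\eta=2^{-k}$. By Theorem 2(4), the output $\delta$ is within $2^{1-k}<1/(2D)$ of that distance. Rounding recovers it exactly.

**Part 2.** Take a DNF formula with $j$ variables and $m\ge1$ satisfiable terms. State $s$ emits a uniformly random assignment. State $t$ secretly chooses a term uniformly at random, and emits a uniformly random assignment satisfying that term. With common start and end labels, this is an LMC with $O(mj)$ states.

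If the formula is a tautology, then $t$ emits every assignment with probability at least $2^{-j}/m$. So $\mathit{lv}_\beta(s,t)=0$ for all $\beta\ge m$. Otherwise $t$ never emits some assignment, and $\mathit{lv}_\beta(s,t)\ge2^{-j}$ for all $\beta$.

Run the supposed algorithm with $\alpha=3m$, $\eta=1$ and $k=j+1$. It returns $\delta\le2^{-j-1}$ in the first case and $\delta\ge2^{-j}$ in the second. This decides DNF tautology, which is coNP-complete, in polynomial time. ∎
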